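# A short proof of the Gaussian approximation for goodness-of-fit testing in high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janková, Shah, Bühlmann and Samworth bounded the Kolmogorov distance between their generalized residual prediction statistic and a Gaussian law, under the null hypothesis and under local alternatives. We give a short proof that quotes no limit theorem. One Lipschitz inequality, centred at the auxiliary estimator, controls both the bias and the variance. Stein's equation then gives the Gaussian approximation without standardization, Fourier analysis or induction. The estimated weights need not be uniformly consistent, and one term of the null bound drops out. One hypothesis of the original theorem refers to the wrong design matrix. We prove the theorem under the hypothesis that the original argument uses, and show by example that a correction is necessary.

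## 1 Introduction

A sparse generalized linear model can be checked by asking whether its residuals are predictable from the covariates. The generalized residual prediction (GRP) test of Janková, Shah, Bühlmann and Samworth (2019), henceforth JSBS, learns a predictor on one sample and correlates it with the residuals from another. Their main theorem says that the resulting statistic is nearly Gaussian, whatever learning method is used. Its null form is their Theorem 1, and its general form, which also gives local power, is their Theorem 3. This note proves both.

The setting is as follows. We observe a design $X\in\mathbb R^{n\times p}$ with rows $x_i^T$, and responses $Y_1,\dots,Y_n$ that are independent given $X$. For a known inverse link $\mu$, the null hypothesis is that

$$
\mathbb E(Y_i\mid X)=\mu(x_i^T\beta_0),\qquad \operatorname{Var}(Y_i\mid X)=\mu'(x_i^T\beta_0) \tag{1}
$$

for a vector $\beta_0$ with $s$ non-zero entries. Under an alternative, $\beta_0$ is the parameter of an approximating model.

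### 1.1 Overview of our contributions

We keep two ideas from JSBS. The statistic is compared with a sum of independent variables, and the optimality conditions of the square-root Lasso control its first-order bias. The rest of the argument is simplified in two ways.

First, bias and variance come from one estimate. JSBS bound the bias by coordinatewise Taylor expansions. For the standard deviation $\sigma$ of the sum they give a separate argument, which passes from uniform consistency of the weights through an entrywise bound on variance ratios to a lemma on ratios of weighted norms. We observe that the bias and the model variance are both inner products with one vector-valued function $g(\beta)$. The algorithm calibrates $g$ at the auxiliary estimator, so it is enough to know that $g$ is Lipschitz.

Second, the general Berry–Esseen theorem is not needed. JSBS standardize the sum, apply that theorem and then compare $\Phi(z/\sigma)$ with $\Phi(z)$. In this problem, however, every summand has a small third moment relative to its own variance. Stein's equation then bounds the Kolmogorov distance $r$ of the unstandardized sum by $24\epsilon+r/2$, where $\epsilon$ is the desired order of error. This inequality can be solved directly.

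The whole argument consists of the two facts in (2), Section 5.1 and Lemma 1.

### 1.2 Related literature

**Goodness-of-fit testing.** Residual prediction tests were introduced for linear models by Shah and Bühlmann (2018). The square-root Lasso is due to Belloni, Chernozhukov and Wang (2011). Obtaining near-orthogonality from Lasso optimality conditions is the device behind the de-biased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014). Later work, such as Chen et al. (2024) and Tan, Tang and Zhu (2026), studies different statistics based on projections. The only earlier proof of the GRP bound that we know is that of JSBS.

**Normal approximation.** The statement of Lemma 1 follows, up to its constant, from the Berry–Esseen theorem (Esseen, 1942), and we claim no novelty for it. Our proof uses the method of Stein (1972). The piecewise linear test function and the bounds on the solution of Stein's equation are those of Bolthausen's (1984) inductive argument, which Vershynin (2026) presents for non-identically distributed summands. Solving an inequality for the Kolmogorov distance directly is also a known device, used most often for bounded summands: see Rinott and Rotar (1997), Raič (2003) and Chen and Röllin (2010, Section 2.2). Here Chebyshev's inequality and independence take the place of boundedness.

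### 1.3 Organization and notation

Section 2 recalls the test, Section 3 states the results and Section 4 discusses their scope. The proofs are in Section 5 and Appendix A. All references to statements in JSBS are to the arXiv version.

Scalar functions act on vectors coordinatewise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. We write $\Phi$ for the standard normal distribution function and set

$$
D_\beta:=\operatorname{diag}\bigl(\mu'(X\beta)\bigr)^{1/2},\qquad m:=\mathbb E(Y\mid X),\qquad D_Y:=\operatorname{Cov}(Y\mid X)^{1/2}.
$$

The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants $L$, $d_{\min}$ and $C_\varepsilon$ of Condition 1.

## 2 Methodology: the GRP test

Let $(X_A,Y_A)$ be an auxiliary sample of size $n$, independent of $(X,Y)$. Given a loss $\rho$, the GLM Lasso with penalty $\lambda$ minimizes $n^{-1}\sum_i\rho(Y_i,x_i^T\beta)+\lambda\|\beta\|_1$.

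**Algorithm 1 (JSBS).** Fix $\lambda,\lambda_A,\lambda_{\rm sq}>0$.

1. Compute the GLM Lasso $\hat\beta$ from $(X,Y)$ with penalty $\lambda$, and $\hat\beta_A$ from $(X_A,Y_A)$ with penalty $\lambda_A$.
2. Train any predictor of the residuals on the auxiliary sample. Let $\hat f(X)\in\mathbb R^n$ be its values at the rows of $X$.
3. With $\hat D_A:=D_{\hat\beta_A}$, compute
$$
\hat\beta_{\rm sq}\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\Bigl\{\tfrac1{\sqrt n}\|\hat D_A(\hat f(X)-X\beta)\|_2+\lambda_{\rm sq}\|\beta\|_1\Bigr\},\qquad
\hat w_A:=\frac{\hat D_A(\hat f(X)-X\hat\beta_{\rm sq})}{\|\hat D_A(\hat f(X)-X\hat\beta_{\rm sq})\|_2}.
$$
4. Return $T:=\hat w_A^T\hat D_A^{-1}\{Y-\mu(X\hat\beta)\}$ and the p-value $1-\Phi(T)$.

Put $Z_A:=(X,X_A,Y_A)$, and include in $Z_A$ any external randomness used in step 2. Given $Z_A$, both $\hat D_A$ and $\hat w_A$ are fixed, and $Y$ has its conditional law given $X$.

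Like JSBS, we consider only values of $Z_A$ for which $\hat f(X)\ne X\hat\beta_{\rm sq}$, so that $\hat w_A$ is defined. Then

$$
\|\hat w_A\|_2=1,\qquad \|X^T\hat D_A\hat w_A\|_\infty\le\sqrt n\,\lambda_{\rm sq}. \tag{2}
$$

For the second fact, note that the first term of the objective in step 3 has gradient $-n^{-1/2}X^T\hat D_A\hat w_A$ at $\hat\beta_{\rm sq}$. If a coordinate of this gradient exceeded $\lambda_{\rm sq}$ in absolute value, a small move in that coordinate would lower the objective.

## 3 Theoretical guarantees

### 3.1 Gaussian approximation

Following JSBS, for a design $\tilde X$ and $t>0$ define

$$
\Theta(t,\beta_0,\tilde X):=\bigl\{\vartheta\in\mathbb R^p:\ \|\vartheta-\beta_0\|_1\le st,\ \ \|\tilde X(\vartheta-\beta_0)\|_2^2\le nst^2\bigr\},
$$

and let $\delta:=\mathbb P\bigl(\hat\beta\notin\Theta(\lambda,\beta_0,X)\mid X\bigr)$. Departures from (1) in the mean and in the variance are measured by

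$$
\Delta:=\hat w_A^T\hat D_A^{-1}\{m-\mu(X\beta_0)\},\qquad
\kappa:=\max_i\bigl|D_{Y,ii}^2/D_{\beta_0,ii}^2-1\bigr|.
$$

Both vanish under the null hypothesis.

**Condition 1.** The function $\mu$ is differentiable, and $\mu'$ is positive and Lipschitz with constant $L>0$. We have $\kappa\le1$, and there are constants $d_{\min},C_\varepsilon>0$ such that, for every $i$,

$$
D_{\beta_0,ii}\ge d_{\min},\qquad \mathbb E\bigl(|Y_i-m_i|^3\mid X\bigr)\le C_\varepsilon D_{Y,ii}^3 .
$$

This is implied by Condition 1 of JSBS (the null case) and by their Condition 3 (the alternative).

**Theorem 1.** *Assume Condition 1, and suppose that $Z_A$ satisfies*

$$
\hat D_{A,ii}^2\ge D_{\beta_0,ii}^2/2\qquad\text{for all } i. \tag{3}
$$

*Then, with $C$ depending only on $L$, $d_{\min}$ and $C_\varepsilon$,*

$$
\sup_{z\in\mathbb R}\bigl|\mathbb P(T-\Delta\le z\mid Z_A)-\Phi(z)\bigr|
\le\delta+C\Bigl\{\lambda_{\rm sq}\sqrt n\,s\lambda+\|\hat w_A\|_\infty\bigl(1+ns\lambda^2+\|X(\hat\beta_A-\beta_0)\|_2^2\bigr)+\kappa\Bigr\}.
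$$

Since $\Phi$ is continuous, the same bound holds for the events $\{T-\Delta<z\}$.

### 3.2 Size and power of the test

The bounds of JSBS follow by inserting their assumptions.

**Corollary 1 (Theorems 1 and 3 of JSBS).** *Assume Condition 1, that $\|X\|_\infty\le K_X$, and that*

$$
12d_{\min}^{-2}LK_Xs\lambda_A\le1,\qquad \kappa\le2d_{\min}^{-2}LK_Xs\lambda_A. \tag{4}
$$

*Suppose also that one of the following holds:*

*(a) $\hat\beta_A\in\Theta(\lambda_A,\beta_0,X)$;*

*(b) $\hat\beta_A\in\Theta(\lambda_A,\beta_0,X_A)$ and $s\|X^TX-X_A^TX_A\|_\infty/n\le c_0$ for a constant $c_0$.*

*Then*

$$
\sup_{z\in\mathbb R}\bigl|\mathbb P(T-\Delta\le z\mid Z_A)-\Phi(z)\bigr|
\le\delta+C\bigl\{\lambda_{\rm sq}\sqrt n\,s\lambda+\|\hat w_A\|_\infty s(\lambda^2+\lambda_A^2)n+K_Xs\lambda_A+\|\hat w_A\|_\infty\bigr\}, \tag{5}
$$

*where $C$ depends only on $L$, $d_{\min}$, $C_\varepsilon$ and, in case (b), $c_0$. Under the null hypothesis, $\Delta=0$ and the term $K_Xs\lambda_A$ may be deleted.*

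### 3.3 Comparison with the printed statements

Case (a) has the hypotheses and the conclusion of the proof in JSBS. Their printed statements differ from that proof in three places.

*The centring.* The statement of their Theorem 3 omits the factor $\hat D_A^{-1}$ from $\Delta$. Their proof includes it, as we do. The factor matters: for $\mu(u)=4u$, leaving it out doubles the centring.

*The radius.* They write $\lambda$ in the hypothesis on $\hat\beta_A$ and in the version of (4) in their Condition 3, whereas their proof uses $\lambda_A$. In Corollary 1 the number $\lambda_A$ serves only as a radius, so the corollary also holds with $\lambda$ in its place throughout.

*The design.* Their hypothesis bounds $\|X_A(\hat\beta_A-\beta_0)\|_2$, but their estimate of the term $\mathrm{rem}_{12}$ uses the same bound on $\|X(\hat\beta_A-\beta_0)\|_2$. If nothing links the two designs, the printed statement is false.

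**Proposition 1.** *There is a sequence of correctly specified logistic models, with a known offset, $K_X=1$ and $\lambda=\lambda_A$, that has the following properties. Condition 1 holds with fixed constants, (4) holds, and $\hat\beta_A\in\Theta(\lambda,\beta_0,X_A)$. The right-hand side of (5) tends to zero for every fixed $C$, but $T\to\infty$ in probability given $Z_A$.*

Case (b) shows that the hypothesis on $X_A$ does suffice for ordinary sample splitting. Suppose that the rows of $X$ and $X_A$ are independent and identically distributed, with entries bounded by $K_X$. By Hoeffding's inequality, each entry of $(X^TX-X_A^TX_A)/n$ exceeds $t$ in absolute value with probability at most $2\exp\{-nt^2/(8K_X^4)\}$. Hence, with probability at least $1-1/p$,

$$
\|X^TX-X_A^TX_A\|_\infty/n\le5K_X^2\sqrt{\log(2p)/n}.
$$

Take $\lambda_A\ge cK_X\sqrt{\log(2p)/n}$ for a constant $c>0$, which is the order that JSBS recommend. On this event, (4) gives the design condition in (b) with $c_0=5d_{\min}^2/(12cL)$.

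## 4 Discussion

The proof of Theorem 1 uses Algorithm 1 only through sample splitting and (2). It therefore applies to other estimators, and to any $Z_A$-measurable direction satisfying (2). In case (a), boundedness of the design and the $\ell_1$-accuracy of $\hat\beta_A$ serve only to secure the crude lower bound (3).

Deleting $K_Xs\lambda_A$ from the null bound is a by-product of the proof, and does not change the rate for the usual tuning parameters. JSBS also analyse a bootstrap test for groups of variables in their Theorem 2. That result concerns a different algorithm and is not treated here.

## 5 Proofs

### 5.1 Proofs for Sections 3.1 and 3.2

**Proof of Theorem 1.** Condition on $Z_A$ throughout, and put

$$
v:=\hat D_A^{-1}\hat w_A,\qquad g(\beta):=D_\beta^2v,\qquad \omega:=\|\hat w_A\|_\infty,\qquad a:=\|X(\hat\beta_A-\beta_0)\|_2,\qquad b:=\sqrt{ns}\,\lambda .
$$

By (3), $|v_i|D_{\beta_0,ii}\le\sqrt2\,|\hat w_{A,i}|$. Hence $\|v\|_2\lesssim1$, $\|v\|_\infty\lesssim\omega$ and $|v_i|D_{Y,ii}\le2\omega$. In terms of $g$, (2) reads

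$$
v^Tg(\hat\beta_A)=1,\qquad \|X^Tg(\hat\beta_A)\|_\infty\le\sqrt n\,\lambda_{\rm sq}. \tag{6}
$$

Since $\mu'$ is Lipschitz, every $\beta\in\mathbb R^p$ satisfies

$$
\|g(\beta)-g(\hat\beta_A)\|_2\le L\|v\|_\infty\|X(\beta-\hat\beta_A)\|_2\lesssim\omega\,\|X(\beta-\hat\beta_A)\|_2 . \tag{7}
$$

Let $U_i:=v_i(Y_i-m_i)$ and $S:=\sum_iU_i$. The $U_i$ are independent and centred, and $\mathbb E|U_i|^3\le2C_\varepsilon\omega\,\mathbb EU_i^2$. By (6), (7) and Cauchy–Schwarz,

$$
|\mathbb ES^2-1|=\bigl|v^T(D_Y^2-D_{\beta_0}^2)v+v^T\{g(\beta_0)-g(\hat\beta_A)\}\bigr|\lesssim\kappa+\omega a .
$$

The scalar function $\beta\mapsto v^T\mu(X\beta)$ has gradient $X^Tg(\beta)$. By the mean value theorem, there is a point $\bar\beta$ on the segment from $\beta_0$ to $\hat\beta$ such that

$$
T-\Delta-S=(\beta_0-\hat\beta)^TX^Tg(\bar\beta).
$$

On the event $\{\hat\beta\in\Theta(\lambda,\beta_0,X)\}$, which has probability $1-\delta$, we have $\|\hat\beta-\beta_0\|_1\le s\lambda$, $\|X(\hat\beta-\beta_0)\|_2\le b$ and $\|X(\bar\beta-\hat\beta_A)\|_2\le a+b$. Adding and subtracting $g(\hat\beta_A)$, and using (6) and (7) again, we get

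$$
|T-\Delta-S|\lesssim\lambda_{\rm sq}\sqrt n\,s\lambda+\omega b(a+b)
$$

on this event. Lemma 1 therefore applies to $W=T-\Delta$, with $\epsilon$ a constant multiple of $\lambda_{\rm sq}\sqrt n\,s\lambda+\omega(1+a^2+b^2)+\kappa$. ∎

**Proof of Corollary 1.** Let $u:=\hat\beta_A-\beta_0$. In both cases $\|u\|_1\le s\lambda_A$, so

$$
|\hat D_{A,ii}^2-D_{\beta_0,ii}^2|\le LK_Xs\lambda_A\le d_{\min}^2/12,
$$

which gives (3). In case (a), $\|Xu\|_2^2\le ns\lambda_A^2$. In case (b),

$$
\|Xu\|_2^2\le\|X_Au\|_2^2+\|X^TX-X_A^TX_A\|_\infty\|u\|_1^2\le(1+c_0)ns\lambda_A^2 .
$$

Now apply Theorem 1, with $\kappa\lesssim K_Xs\lambda_A$ in general and $\kappa=0$ under the null hypothesis. ∎

### 5.2 Proofs for Section 3.3

The example below is not used in the proof of Theorem 1 or Corollary 1.

**Proof of Proposition 1.** Let $n$ be a multiple of 4 and let $k:=\lceil n^{2/5}\rceil$. Choose $\xi,\eta\in\{-1,1\}^n$ so that each of the four pairs $(\xi_i,\eta_i)$ occurs $n/4$ times. Let $X$ have $k$ columns equal to $\xi$, followed by $k$ columns equal to $\eta/\sqrt k$. Give every entry of $\beta_0$ the value $n^{-1/2}$. Then $s=2k$ and

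$$
X\beta_0=\alpha\xi+\gamma\eta,\qquad \alpha:=k/\sqrt n,\qquad \gamma:=\sqrt{k/n}.
$$

Take Bernoulli responses with $\mu(u)=1/(1+e^{1-u})$, the negative log-likelihood as loss, and $\lambda=\lambda_A=\lambda_{\rm sq}=2/\sqrt n$. Since $\alpha,\gamma\to0$, Condition 1 and (4) hold for large $n$.

Set $X_A=0$, so that $\hat\beta_A=0\in\Theta(\lambda,\beta_0,X_A)$. Let the predictor be the product of the first and last covariates. Then $\hat f(X)$ is orthogonal to the columns of $X$, and $\hat D_A$ is a multiple of the identity. It follows that $\hat\beta_{\rm sq}=0$ and $\hat w_{A,i}=\xi_i\eta_i/\sqrt n$. The expression in braces in (5) is thus $O(\alpha)=O(n^{-1/10})$.

*The probability $\delta$ tends to zero.* Let $\Psi(\theta):=\xi^T\{Y-\mu(\theta\xi)\}/n$. Because the signs are balanced, $\mathbb E\Psi(\alpha)=O(\gamma^2)$, and so $\Psi(\alpha)=O_P(n^{-1/2})$. Also, $-\Psi'$ is bounded below by a positive constant on $[-1,1]$. With probability tending to one, the equation $\Psi(\hat\theta)=\lambda$ therefore has a solution $\hat\theta=\alpha+O_P(n^{-1/2})$ in $(0,2\alpha)$. Since $\mu'\le1/4$, we also have

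$$
\frac{|\eta^T\{Y-\mu(\hat\theta\xi)\}|}{n\sqrt k}=\frac{|\eta^TY|}{n\sqrt k}\le\frac1{4\sqrt n}+O_P\bigl((nk)^{-1/2}\bigr)<\lambda
$$

with probability tending to one.

On these events $(\hat\theta,0,\dots,0)^T$ satisfies the optimality conditions of the GLM Lasso. The loss is strictly convex in $X\beta$, so every minimizer has $X\hat\beta=\hat\theta\xi$ and $\|\hat\beta\|_1=\hat\theta$. Consequently, with probability tending to one,

$$
\|\hat\beta-\beta_0\|_1\le\hat\theta+2\alpha\le4\alpha=s\lambda,\qquad
\|X(\hat\beta-\beta_0)\|_2^2/n=(\hat\theta-\alpha)^2+\gamma^2\le8\gamma^2=s\lambda^2 .
$$

*The statistic diverges.* On the same events $\hat w_A^T\mu(X\hat\beta)=0$, so $T=\hat w_A^TY/\sqrt{\mu'(0)}$. The variable $\hat w_A^TY$ has variance at most $1/4$ and mean

$$
\frac{\sqrt n}4\int_{-\alpha}^{\alpha}\int_{-\gamma}^{\gamma}\mu''(x+y)\,dy\,dx\sim\mu''(0)\sqrt n\,\alpha\gamma\sim\mu''(0)\,n^{1/10}.
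$$

This tends to infinity because $\mu''(0)>0$. ∎

## A Appendix

### A.1 An auxiliary lemma

**Lemma 1.** *Let $U_1,\dots,U_n$ be independent centred random variables with finite third moments and sum $S$. Let $W$ be any random variable on the same probability space. Suppose that, for some $\epsilon>0$ and $\delta\ge0$,*

$$
\mathbb E|U_i|^3\le\epsilon\,\mathbb EU_i^2\ \text{ for all } i,\qquad |\mathbb ES^2-1|\le\epsilon,\qquad \mathbb P(|W-S|>\epsilon)\le\delta .
$$

*Then $\sup_z|\mathbb P(W\le z)-\Phi(z)|\le\delta+49\epsilon$.*

**Proof.** We may assume $\epsilon\le1$, so that $\sigma^2:=\mathbb ES^2\le2$. Put $\sigma_i^2:=\mathbb EU_i^2$, $S_i:=S-U_i$ and $r:=\sup_z|\mathbb P(S\le z)-\Phi(z)|$. Let $G$ be standard normal; its density is at most $0.4$.

Let $I$ be any closed interval of length $18\epsilon$. Jensen's inequality gives $\sigma_i^3\le\epsilon\sigma_i^2$, so $\sigma_i\le\epsilon$, and Chebyshev's inequality gives $\mathbb P(|U_i|\le2\epsilon)\ge3/4$. If $S_i\in I$ and $|U_i|\le2\epsilon$, then $S$ lies in a fixed interval of length $22\epsilon$. By independence,

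$$
\mathbb P(S_i\in I)\le\tfrac43(9\epsilon+2r)\le18\epsilon+3r. \tag{8}
$$

Let $h$ be the continuous function that equals 1 to the left of $I$, equals 0 to its right, and is linear on $I$. Stein's equation $f'(x)-xf(x)=h(x)-\mathbb Eh(G)$ is solved by

$$
f(x):=e^{x^2/2}\int_{-\infty}^x\{h(y)-\mathbb Eh(G)\}e^{-y^2/2}\,dy .
$$

The integral over the whole line is zero, so we may integrate over whichever tail is smaller. This gives $|f(x)|\le\int_0^\infty e^{-|x|t-t^2/2}\,dt\le\min(2,1/|x|)$, and the equation then gives $|f'|\le2$. It also gives

$$
f'(x+u)-f'(x)=uf(x+u)+x\{f(x+u)-f(x)\}-\frac1{18\epsilon}\int_0^u\mathbf 1_{\{x+t\in I\}}\,dt .
$$

Take expectations at $x=S_i$, using $\mathbb E|S_i|\le\sqrt2$ and (8) for translates of $I$. The function $\psi_i(u):=\mathbb Ef(S_i+u)$ then satisfies

$$
|\psi_i'(u)-\psi_i'(0)|\le M|u|,\qquad M:=6+\frac r{6\epsilon}. \tag{9}
$$

By independence,

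$$
\mathbb Eh(S)-\mathbb Eh(G)=\mathbb E\{f'(S)-Sf(S)\}
=(1-\sigma^2)\,\mathbb Ef'(S)+\sum_{i=1}^n\mathbb E\bigl\{\sigma_i^2\psi_i'(U_i)-U_i\psi_i(U_i)\bigr\}.
$$

The $i$-th summand vanishes when $\psi_i$ is replaced by its tangent line at 0. By (9), its absolute value is therefore at most

$$
M\bigl(\sigma_i^2\,\mathbb E|U_i|+\tfrac12\mathbb E|U_i|^3\bigr)\le\tfrac32M\epsilon\sigma_i^2 .
$$

Summing over $i$ yields $|\mathbb Eh(S)-\mathbb Eh(G)|\le2\epsilon+3M\epsilon=20\epsilon+r/2$.

The choices $I=[z,z+18\epsilon]$ and $I=[z-18\epsilon,z]$ give functions $h$ above and below $\mathbf 1_{(-\infty,z]}$, respectively. For both, $|\mathbb Eh(G)-\Phi(z)|\le0.4\cdot9\epsilon\le4\epsilon$. Hence $r\le24\epsilon+r/2$, that is, $r\le48\epsilon$. Finally,

$$
\mathbb P(S\le z-\epsilon)-\delta\le\mathbb P(W\le z)\le\mathbb P(S\le z+\epsilon)+\delta,
$$

and $|\Phi(z\pm\epsilon)-\Phi(z)|\le\epsilon$, which proves the lemma. ∎
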